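\documentclass{llncs}

\begin{document}

\title{An elementary proof of the memory-redundancy trade-off for one-pass compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

A compressor that sees its input only once, and has no room to keep it, must forget most of what it reads and pay again for whatever it has to relearn. In the limit the price can be negligible: LZ77~\cite{ZL77} remembers only a sliding window, yet it approaches the entropy of a Markov source as the window grows~\cite{WZ94}. On inputs of a given length the price is real, and Gagie~\cite{Gag07a} determined it almost exactly. For strings of length $n$ over an alphabet of constant size \(\sigma \geq 2\), a deterministic one-pass encoder with \(O (n^c)\) bits of memory, \(0 \leq c \leq 1\), can come within \(O (\sigma^k n^{1 - c + \epsilon})\) bits of the $k$th-order empirical entropy for all $k$ at once, for any fixed \(\epsilon > 0\), and the exponent cannot be lowered to \(1 - c - \epsilon\). This note proves that theorem, including its linear running time, from first principles.

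Gagie's proof is short because it calls on two substantial results, as do its later versions~\cite{Gag07b,Gag12}. The upper bound uses Gupta, Grossi and Vitter's~\cite{GGV08} linear-time compressor based on the Burrows-Wheeler Transform, and the lower bound uses the enumeration of de Bruijn sequences~\cite{AB51}. We keep his outline, which is to compress block by block for the upper bound and to cut and paste in a periodic string for the lower bound, but we need neither result. The reason is the slack of $n^\epsilon$ in the statement. In the upper bound it lets us round $k$ up to one of a \emph{constant} number of values, so we can afford to try each with a plain arithmetic coder. In the lower bound it lets us choose a period much shorter than $\sigma^k$, so that a \emph{random} period serves in place of a de Bruijn sequence.

The tools are all familiar. Sending a model and then the data, and choosing the model that minimizes the total, is Rissanen's two-part coding~\cite{Ris78}. Baron and Bresler~\cite{BB04} and Mart\'{\i}n, Seroussi and Weinberger~\cite{MSW04} make that choice in linear time by suffix sorting or suffix trees, followed by tree pruning; rounding $k$ takes the place of that machinery. Finite-precision arithmetic coding is due to Pasco~\cite{Pas76} and Rissanen~\cite{Ris76} (see also~\cite{HV92,MNW98}), and we include its analysis for completeness. Gagie himself has used collisions between $k$-tuples to bound the empirical entropy of non-periodic random strings~\cite{Gag10}, an argument we adapt here, and repetitions of an incompressible string to prove lower bounds for grammar-based compression~\cite{Gag12}.

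Throughout, encoders are deterministic and lossless, and cannot read their own output. Time is measured on a RAM with unit-cost arithmetic on \(\Theta (\log n)\)-bit words. Logarithms are binary unless marked otherwise, and hidden constants never depend on $k$ or on the input. At order $k$, the \emph{context} of a position \(i > k\) in a string $x$ is \(x [i - k .. i - 1]\). Let \(N (u, a)\) count the positions with context $u$ and character $a$, and let \(N (u) = \sum_a N (u, a)\). The $k$th-order empirical entropy \(H_k (x)\) (see~\cite{Man01}) is given by
\begin{equation} \label{eq:entropy}
|x| H_k (x)
= \sum_{u, a} N (u, a) \log \frac{N (u)}{N (u, a)}
= \min_P \sum_{i = k + 1}^{|x|} \log \frac{1}{P (x [i] \mid x [i - k .. i - 1])}\,,
\end{equation}
where a \emph{model} $P$ assigns a distribution on the alphabet to each $k$-tuple. The second equality is Gibbs' inequality, applied in each context.

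Two standard facts can be read off the minimum. First, \(H_j (x) \leq H_k (x) \leq \log \sigma\) for \(j \geq k\), since a model may ignore part of its context or be uniform. Second, if $s$ is cut into blocks \(x_1, \ldots, x_b\), then \(\sum_i |x_i| H_k (x_i) \leq |s| H_k (s)\), since applying the best model for $s$ to each block only omits some non-negative terms. The first fact gives us our block compressor:

\begin{theorem} \label{thm:block}
Fix integers \(\sigma \geq 2\) and \(r \geq 1\). Given \(m \geq 2\) and a $\sigma$-ary string $x$ of length at most $m$, with \(O (m)\) time and \(O (m)\) words of \(\Omega (\log m)\) bits we can compute a self-delimiting encoding of $x$ that has at most \(|x| H_k (x) + O (\sigma^k m^{1 / r} \log m)\) bits for every \(k \geq 0\).
\end{theorem}

\begin{proof}
Consider first a single order $j$ with \(\sigma^j \leq m\). We tabulate the order-$j$ counts \(N (u, a)\) in \(O (m)\) time, maintaining the context as a base-$\sigma$ integer. A header of \(O (\sigma^j \log m)\) bits gives $m$ in self-delimiting form and then, in fixed-width fields, $|x|$, $j$, the counts and the first \(\min (j, |x|)\) characters.

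For the remaining characters we narrow an interval \([\ell / 2^t, (\ell + w) / 2^t)\), starting from \(\ell = t = 0\) and \(w = 1\). To process a character $a$ with context $u$, we first double $\ell$ and $w$ and increment $t$ for as long as \(w < m^2\), which does not change the interval, and then set
\[q \leftarrow \lfloor w / N (u) \rfloor\,, \qquad
\ell \leftarrow \ell + q \sum_{a' < a} N (u, a')\,, \qquad
w \leftarrow q\,N (u, a)\,.\]
At the end we write $t$, and then $\ell$ in $t$ bits. Different characters select disjoint subintervals of the current interval, and the final point \(\ell / 2^t\) lies in every interval selected, so a decoder can recover $x$ by replaying the steps.

Whenever we compute $q$ we have \(w / N (u) \geq m\), so rounding down retains at least a \(1 - 1 / m\) fraction of the quotient. The final width therefore satisfies
\[w / 2^t \geq (1 - 1 / m)^m\,2^{- |x| H_j (x)} \geq 2^{- |x| H_j (x) - 2}\,.\]
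Since \(w < 2 m^2\) throughout, \(t \leq |x| H_j (x) + 2 \log m + 3 = O (m)\). Thus there are \(O (m)\) doublings, $t$ fits in a field of \(O (\log m)\) bits, and the encoding has \(|x| H_j (x) + O (\sigma^j \log m)\) bits. The only long number is $\ell$, which we keep as an array of base-2 digits with the carries postponed: a doubling appends a 0, and an addition changes only the last entry. The entries stay below $2 m^3$, and one right-to-left sweep at the end resolves the carries. Hence one order takes \(O (m)\) time and words.

Now let \(h = 1 + \lfloor (\log_\sigma m) / r \rfloor\). We try the orders \(j = 0, h, 2 h, \ldots\) with \(\sigma^j \leq m\), of which there are at most $r$, and keep the shortest encoding. Given $k$, let $j$ be the least multiple of $h$ with \(j \geq k\), so that
\[H_j (x) \leq H_k (x) \qquad \mbox{and} \qquad \sigma^j \leq \sigma^{k + h - 1} \leq \sigma^k m^{1 / r}\,.\]
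If we tried $j$, then its encoding meets the bound. If not, then \(m < \sigma^j \leq \sigma^k m^{1 / r}\), and the \(O (m)\)-bit encoding of order 0 meets it. \qed
\end{proof}

For the lower bound we need many periodic strings of low entropy. When the period is much shorter than $\sigma^k$, few contexts occur twice within a random period, and so most characters are determined by their contexts:

\begin{theorem} \label{thm:periodic}
Let \(2 \leq 2 k \leq m \leq n\), let $d$ be a uniformly random $\sigma$-ary string of length $m$, and let $s_d$ consist of the first $n$ characters of \(d d d \cdots\). Then the expected value of \(H_k (s_d)\) is at most \(m \sigma^{-k} \log \sigma\).
\end{theorem}

\begin{proof}
Extend $s_d$ in both directions with period $m$, and call position $i$ \emph{ambiguous} if it has the same context as some position \(i' \not\equiv i \pmod m\). Consider the model that is uniform in the contexts of ambiguous positions, and in every other context that occurs gives probability 1 to the only character that follows it. By~(\ref{eq:entropy}), \(n H_k (s_d)\) is at most $\log \sigma$ times the number of ambiguous positions in $s_d$.

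Fix $i$. Each of the \(m - 1\) other residue classes contains a position $i'$ with \(|i - i'| \leq m / 2\). The contexts of $i$ and $i'$ lie in a stretch of at most \(m / 2 + k \leq m\) consecutive characters, which are independent and uniform. Reveal these from left to right. Each character of the later context appears after its counterpart in the earlier one, even if the contexts overlap, and matches it with conditional probability \(1 / \sigma\). So the two contexts are equal with probability $\sigma^{-k}$, and $i$ is ambiguous with probability at most \(m \sigma^{-k}\). \qed
\end{proof}

Both theorems give less than the results they replace: Gupta, Grossi and Vitter have no factor $m^{1 / r}$, and de Bruijn sequences have entropy exactly 0. They are nevertheless enough for the whole of Gagie's theorem~\cite[Theorem~3]{Gag07a}:

\begin{theorem} \label{thm:trade-off}
Fix an alphabet size \(\sigma \geq 2\) and constants \(0 \leq c \leq 1\) and \(\epsilon > 0\). There is a one-pass encoder, running in \(O (n)\) time and \(O (n^c)\) bits of memory, whose output on any string $s$ of length $n$ has at most \(n H_k (s) + O (\sigma^k n^{1 - c + \epsilon})\) bits for every integer \(k \geq 0\) at once. Conversely, whatever its running time, no one-pass encoder with \(O (n^c)\) bits of memory can guarantee an output of \(O (n H_k (s) + \sigma^k n^{1 - c - \epsilon})\) bits for \(k = \lceil (c + \epsilon / 2) \log_\sigma n \rceil\).
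\end{theorem}

\begin{proof}
We begin with the encoder, which will not need to know $n$. If \(c = 0\), it copies the input, using \(\lceil \log \sigma \rceil\) bits per character. Otherwise, fix a rational \(\gamma > 0\) with \(c - \epsilon / 2 < \gamma < c\) and an integer \(r > 2 / \epsilon\). In stage \(i = 1, 2, \ldots\) we read the next $2^i$ characters in blocks of length \(m = 2^{\lceil \gamma i \rceil}\); the last block of $s$ may be shorter. We encode each block by Theorem~\ref{thm:block} and discard it before reading the next.

Stage $i$ occurs only if \(2^i \leq n + 1\), and it has at most \(2^{(1 - \gamma) i}\) blocks. Thus \(m = O (n^\gamma)\) throughout and, summing a geometric series, there are \(O (n^{1 - \gamma})\) blocks. We use \(O (n)\) time and \(O (n^\gamma \log n) = O (n^c)\) bits of memory. By the second fact above, for every $k$ the output has at most
\[n H_k (s) + O (\sigma^k n^{1 - \gamma + 1 / r} \log n)\]
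bits, which suffices because \(1 - \gamma + 1 / r < 1 - c + \epsilon\).

For the converse, take any one-pass encoder with \(O (n^c)\) bits of memory; it may know $n$. Let $n$ be large, let $k$ be as stated, and put \(m = \min (n, \lceil n^{c + \epsilon / 4} \rceil)\). Then \(2 k \leq m\) and \(\sigma^k = \Theta (n^{c + \epsilon / 2})\). By Theorem~\ref{thm:periodic} and Markov's inequality, at least half of the $\sigma^m$ strings $d$ of length $m$ satisfy
\begin{equation} \label{eq:small}
n H_k (s_d) + \sigma^k n^{1 - c - \epsilon} = O (n^{1 - \epsilon / 4})\,.
\end{equation}
Call $d$ \emph{cheap} if the encoding of $s_d$ has fewer than \(n / 4\) bits. We claim that only \(o (\sigma^m)\) strings are cheap. If \(m = n\), this holds because there are fewer than \(2^{n / 4 + 1}\) such encodings.

If \(m < n\), then \(n^c + \log n = o (m)\). There are \(\lfloor n / m \rfloor \geq n / (2 m)\) complete copies of $d$ in $s_d$, so if $d$ is cheap, the encoder writes fewer than \(m / 2\) bits while reading one of them. Record the index of that copy, the encoder's configurations before and after reading it, and the bits written in between. Two different strings $d$ and $d'$ cannot have the same record, for then replacing that copy in $s_d$ by $d'$ would change the input but not the output. The number of cheap strings is therefore at most
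\[n \cdot 2^{O (n^c)} \cdot 2^{m / 2 + 1} = 2^{m / 2 + o (m)} = o (\sigma^m)\,,\]
as claimed. Hence, for every large $n$, some $s_d$ satisfies~(\ref{eq:small}) and yet has an encoding of at least \(n / 4\) bits. \qed
\end{proof}

\end{document}
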